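\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sk}{{\cal S}}
\newcommand{\cmc}{\textsc{cmc}}

\begin{document}

\begin{center}
{\large \bf The minimax signal strength for certifying the size of a linear model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent {Abstract:} Tsao's constrained minimum criterion selects the smallest model that passes a likelihood ratio test. On every design, the size of its selection is a lower confidence bound for the number of active variables. We find how much signal the best criterion with this property needs, on the least favourable fixed design, in order to select more than $k$ of the $p$ variables from $n$ observations. We assume normal errors, that $L=k\log(ep/k)$ is of smaller order than $r=\min(n,p)$, and that either the variance is known or $\liminf n/p>1$. The required squared distance from the $k$-variable models, in units of the error variance, is then asymptotically $4L+\tau$, where $\tau$ is an explicit term of order $\sqrt r$. The constrained minimum criterion needs $(\sqrt{2L}+\sqrt{2L+\tau})^2$. It is therefore minimax exactly when $L=o(\sqrt r)$, and it loses a factor of two when $L/\sqrt r\rightarrow\infty$. The optimum is attained by a new randomized criterion that searches over all subsets. The term $4L$ is unavoidable even when the true model has only $k+1$ variables.

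\bigskip

\noindent {\bf Keywords:} Model selection criterion; Lower confidence bound; Sparsity testing; Minimax separation; Exponential weights.

\section{Introduction}

The setting of this paper is the linear model
\begin{equation}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \label{model}
\end{equation}
in which $X$ is a fixed $n\times p$ matrix of rank $r=\min(n,p)$. Nothing else is assumed about $X$, and we omit the intercept. We write $\|\beta\|_0$ for the number of active variables, that is, of non-zero coefficients, and $\hat y$ for the fitted vector of the full model. Two cases are treated together. If $\sigma$ is unknown, we require $n>p$ and let $\hat\sigma^2$ be the residual mean square, with $\nu=n-p$ degrees of freedom. If $\sigma$ is known, $p$ may exceed $n$ and we put $\hat\sigma=\sigma$ and $\nu=\infty$.

Criteria such as the \textsc{aic} and \textsc{bic} trade fit against size. The constrained minimum criterion (\cmc) of Tsao (2019) instead solves
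\begin{equation}
\underset{M}{\text{minimize}}\ |M| \quad\text{subject to}\quad \|\hat y-\hat y_M\|^2/\hat\sigma^2\le rF_{1-\alpha,r,\nu}, \label{cmc}
\end{equation}
where $\hat y_M$ is the fitted vector of model $M$. Its consistency for fixed $p$ is studied in Tsao (2019, 2021, 2024). The true model satisfies the constraint with probability at least $1-\alpha$, so the selection $\hat M$ also has the finite-sample property
\begin{equation}
P(|\hat M|>\|\beta\|_0)\le\alpha\quad\text{for all values of the unknown parameters.} \label{level}
\end{equation}
We say that a criterion satisfying (\ref{level}) has \emph{level} $\alpha$. Such a criterion certifies the size of the model it reports. With probability at least $1-\alpha$, its false active variables do not outnumber its false inactive ones, however the variables are correlated. Tsao (2019) identifies a powerful test as the essential component of such a criterion. This raises two questions: how powerful can the test be, and is the likelihood ratio test the right one?

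The underlying problem is to test the hypothesis $\|\beta\|_0\le k$. Minimizing complexity over a confidence region goes back at least to Donoho (1988), and Zheng, Ferrari and Yang (2019) study the set of models accepted by likelihood ratio tests. The case $k=0$ is signal detection; see Ingster and Suslina (2003), and Verzelen (2012) for least favourable fixed designs. For general $k$, Nickl and van de Geer (2013) use a test that minimizes over the null hypothesis, as (\ref{cmc}) does. The closest work is that of Carpentier and Verzelen (2019, 2021), who study optimal rates, up to constants, for orthogonal and for random Gaussian designs. For an orthogonal design with known variance and $k=p^{a}$, $1/2<a<1$, the optimal squared separation is of order $k/\log p$. Minimizing over the null hypothesis guarantees only $k\log p$. To our knowledge, neither the constant nor the order of the separation was known for the least favourable design.

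We determine both when $k\log(ep/k)=o(r)$. The gain of order $\log^2p$ that is available on orthogonal designs disappears, and the \cmc\ has the optimal order. Its constant is not optimal once $k\log(ep/k)$ reaches the order of $\sqrt r$. We construct a criterion of the same form as (\ref{cmc}), with a different test, that attains the optimal constant.

Section 2 gives the new criterion and the main theorems. Section 3 applies the construction to sparse true models, for which the dependence on $r$ can be removed. Section 4 contains some remarks, and all proofs are in the Appendix.

\section{The minimax signal strength}

Let $\Sk_k=\{Xb:\|b\|_0\le k\}$, and define
\[
\Delta_k=\dist(X\beta,\Sk_k)^2/\sigma^2,\qquad L_k=k\log(ep/k),\qquad L_0=0 .
\]
Thus $\Delta_k$ is the smallest non-centrality parameter among the lack-of-fit tests of the $k$-variable models. The sequence $L_k$ is increasing for $k\le p$, and $\binom pk\le e^{L_k}$. Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. The signal that a criterion needs in order to certify more than $k$ variables is
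\[
\rho_k(\hat M,X)=\inf\{t\ge0:\ P(|\hat M|>k)\ge1-\gamma\ \text{whenever}\ \Delta_k\ge t\}.
\]
Criteria may be randomized and may depend on $X$. In asymptotic statements $p$ and $k$ depend on $n$, and we assume
\begin{equation}
k\ge1,\qquad L_k=o(r),\qquad \liminf n/p>1\ \text{ if $\sigma$ is unknown}. \label{cond}
\end{equation}
When $n>p$, the second condition says only that $k=o(p)$. With $z_u$ the $u$th standard normal quantile, put
\[
\omega=\sqrt{2r(1+r/\nu)},\qquad \tau=(z_{1-\alpha}+z_{1-\gamma})\,\omega .
\]

We now define the new criterion. Identify the column space of $X$ with $\mathbb R^r$ and fix $\delta\in(0,1/10]$. Let $\sigma_0^2=\hat\sigma^2/(1+\nu^{-1/4})$, generate an independent standard Brownian bridge $B^0$ in $\mathbb R^r$, and set
\[
Y_t=t\hat y/\sigma_0+B^0_t,\qquad y'=\frac{Y_\delta}{\delta},\qquad y^\circ=\frac{Y_1-Y_\delta}{1-\delta},\qquad \tilde y=\frac{Y_1-Y_{1-\delta}}{\delta}.
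\]
This is a continuous version of the splitting of a normal observation by added noise (Nemirovski, 2000).

Say that $\Theta\subset\mathbb R^r$ has \emph{type} $(L,d)$ if it is given as a union of non-empty closed sets $\Theta_1,\dots,\Theta_N$, where $1\le N\le e^L$ and each $\Theta_j$ lies in a linear subspace of dimension at most $d$. For example, $\Sk_k$ has type $(L_k,k)$. Let $a_j$ be a point of $\Theta_j$ nearest to $y'$, chosen measurably. For $\delta\le t\le1-\delta$, define probability weights by
\begin{equation}
\pi_t(j)\propto\exp\Big\{\langle a_j,Y_t-Y_\delta\rangle-\frac{t-\delta}2\|a_j\|^2-\frac14\int_\delta^t\|a_j-\bar a_u\|^2du\Big\}, \label{weights}
\end{equation}
where $\bar a_u=\sum_j\pi_u(j)a_j$. For each path of $Y$, the $N$ integrals in (\ref{weights}) solve an ordinary differential equation with a bounded Lipschitz right-hand side. The weights are therefore well defined and use the path only up to time $t$. The score of $\Theta$ is the validation error
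\[
A(\Theta)=\sum_j\bar\pi(j)\|\tilde y-a_j\|^2,\qquad \bar\pi=\frac1{1-2\delta}\int_\delta^{1-\delta}\pi_t\,dt .
\]

Let $a_{(k)}$ be a point of $\Sk_k$ nearest to $y'$, and put
\[
T_k=A(\Sk_k)-\|\tilde y-a_{(k)}\|^2+\|y^\circ-a_{(k)}\|^2 .
\]
Let $\kappa_k\le\infty$ be the smallest number such that $P(T_k>\kappa_k)\le\alpha$ for all parameter values with $\|\beta\|_0\le k$. The criterion $\hat M_\delta$ solves
\begin{equation}
\underset{M}{\text{minimize}}\ |M|\quad\text{subject to}\quad T_{|M|}\le\kappa_{|M|}. \label{new}
\end{equation}
Ties are resolved by the likelihood, and the full model is returned if no model is feasible. By the definition of $\kappa_k$, this criterion has level $\alpha$ for every $n$, $p$ and $X$.

\begin{thm}\label{main}
Suppose (\ref{cond}) holds.

\noindent (i) For every $\epsilon>0$ there is a $\delta$, depending only on $\epsilon$, such that for all large $n$,
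\[
\sup_X\rho_k(\hat M_\delta,X)\le(1+\epsilon)(4L_k+\tau).
\]
(ii) With the infimum taken over all criteria of level $\alpha$,
\[
\sup_X\inf_{\hat M}\rho_k(\hat M,X)=\{1+o(1)\}(4L_k+\tau).
\]
\end{thm}

The criterion in (i) does not depend on $k$. The lower bound in (ii) is proved for every level $\alpha$ test of $\|\beta\|_0\le k$, including tests built for the given $k$ and $X$. The next theorem gives the corresponding quantity for the \cmc.

\begin{thm}\label{cmcthm}
Suppose (\ref{cond}) holds, and let $\hat M_{\rm cmc}$ be the selection made by (\ref{cmc}). Then
\[
\sup_X\rho_k(\hat M_{\rm cmc},X)=\{1+o(1)\}\big(\sqrt{2L_k}+\sqrt{2L_k+\tau}\big)^2 .
\]
\end{thm}

The two expressions differ by $2\sqrt{2L_k(2L_k+\tau)}$. Hence the \cmc\ is asymptotically minimax if and only if $L_k=o(\sqrt r)$. When $L_k/\sqrt r\rightarrow\infty$, it needs $8L_k$ where $4L_k$ suffices. A remark at the end of the Appendix shows that its order remains optimal for all $1\le k\le r/2$, without the condition $L_k=o(r)$.

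The improvement comes from the last term in (\ref{weights}). Among $e^L$ candidates, least squares can prefer one at squared distance nearly $8L$ from the true mean. Without the last term, (\ref{weights}) gives the progressive mixture rule (see Catoni, 2004). That rule controls the error of the weighted mean $\bar a_t$, but a weighted mean of small models is not a small model. Corrections of exponential weights by a variance term were used by Audibert (2009). With the particular correction in (\ref{weights}), the logarithm of the weight of the true candidate has drift equal to one quarter of the weighted average squared distance to the other candidates. This logarithm can rise by at most $L$, so the average squared distance is at most about $4L$.

\section{Application to sparse true models}

The term $\tau$ is the cost of guarding against a large number of small coefficients. If the true model is itself sparse, this cost can be avoided without knowing its size.

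\begin{thm}\label{sparse}
Let $\epsilon\in(0,1)$.

\noindent (i) There is a constant $C_0=C_0(\alpha,\gamma,\epsilon)$ with the following property. For every $n$, $p$ and $X$ with $\nu\ge C_0$, there is a level $\alpha$ criterion such that, for all $0\le k<s\le p$, we have $P(|\hat M|>k)\ge1-\gamma$ whenever $\|\beta\|_0\le s$ and
\[
\Delta_k\ge t_{k,s}:=(2+\epsilon)(L_k+L_s)+C_0s .
\]
(ii) Let $1\le k<s$. Suppose either that $s=k+1$, $k\rightarrow\infty$ and $L_k=o(r)$, or that $n\ge p$ and $\log s=o(\log p)$. Then there are designs on which every level $\alpha$ criterion, even with $\sigma$ known, has $P(|\hat M|>k)\le\alpha+o(1)$ at some $\beta$ with $\|\beta\|_0=s$ and $\Delta_k\ge(2-\epsilon)(L_k+L_s)$.
\end{thm}

In both cases of (ii) the term $C_0s$ is negligible, so the two parts match. The criterion in (i) is explicit. Put $\Theta_{k,s}=\{a\in\Sk_s:\dist(a,\Sk_k)^2\ge t_{k,s}\}$, which has type $(L_s,s)$ unless it is empty. Reject the size $k$ if
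\begin{equation}
A(\Sk_k)-A(\Theta_{k,s})>2(L_k-L_s) \label{pair}
\end{equation}
for some $s>k$ with $\Theta_{k,s}$ non-empty. Select the best fitting model of the smallest size that is not rejected.

Take $s=\|\beta\|_0$ and $k=s-1$. On every design, the criterion finds the exact number of active variables with probability at least $1-\alpha-\gamma$ as soon as
\[
\Delta_{s-1}\ge(4+2\epsilon)\,s\log(ep/s)+C_0s .
\]
By (ii), the constant 4 cannot be lowered when $s\rightarrow\infty$ and $L_s=o(r)$. On an orthogonal design with known variance, certifying the last variable costs only order $\log p$ (Carpentier and Verzelen, 2019). On the least favourable design it costs $4\log(ep/s)$ for every variable in the model.

\section{Concluding remarks}

The theorems concern the size of the selected model. When the size is correct, our criteria agree with best subset selection at the true size. Conditions under which that selection is the true model are given by Guo, Zhu and Fan (2020).

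The score $A$ applies to any finite collection of linear models. For example, let $\Theta$ and $\Theta'$ be sets of $N$ and $N'$ points, observed in standard normal noise of any dimension. The proof of Theorem \ref{sparse}(i) shows that they can be tested against each other once their squared distance exceeds $(2+\epsilon)\log(NN')$ by a constant depending on $\epsilon$ and the error probabilities. Combining pairwise tests, as in Goldenshluger, Juditsky and Nemirovski (2015), gives this guarantee at $4\log(NN')$.

The new criteria involve all subsets, and we do not give an efficient way to compute them or the critical values $\kappa_k$. Our least favourable designs are nearly collinear, and a particular design may need much less signal. The exact constant when $L_k$ is of the same order as $r$ remains open.

\section*{Appendix}

Below, $C$ denotes absolute constants and $C_\delta$ constants depending only on $\delta$. Their values may change from line to line.

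We use the following bound several times. Let $\Theta$ have type $(L,d)$, let $\theta$ be any fixed vector, and let $\xi\sim N(0,vI)$. With probability at least $1-e^{-x}$,
\begin{equation}
|\langle\xi,a-\theta\rangle|\le\sqrt v\,\big(\sqrt{d+1}+\sqrt{2L+2x}\big)\|a-\theta\|\quad\text{for all }a\in\Theta. \label{max}
\end{equation}
Indeed, $a-\theta$ lies in one of at most $e^L$ subspaces of dimension at most $d+1$. Apply Gaussian concentration to the norm of the projection of $\xi$ on each subspace, and take a union bound.

Put $\theta=X\beta/\sigma_0$ and ${\cal E}=\{1\le\sigma^2/\sigma_0^2\le1+\delta^2\}$. The event $\cal E$ is certain if $\nu=\infty$, and its probability tends to one as $\nu\rightarrow\infty$. Since $\hat\sigma$ is independent of $\hat y$, conditionally on a value of $\hat\sigma$ in $\cal E$ we may write
\begin{equation}
Y_t=t(\theta+\xi)+B_t,\qquad \xi\sim N(0,\eta^2I),\qquad \eta^2=\sigma^2/\sigma_0^2-1\le\delta^2, \label{path}
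\end{equation}
where $B$ is a standard Brownian motion independent of $\xi$. On $\cal E$ we also have $\dist(\theta,\Sk_k)^2\ge\Delta_k$.

\begin{lem}\label{score}
Assume (\ref{path}). Let $\Theta$ have type $(L,d)$ and let $x\ge d+1$. With probability at least $1-5e^{-x}$,
\begin{align}
A(\Theta)-\|\tilde y-\theta\|^2&\ge(1-\delta)\dist(\theta,\Theta)^2-C\delta L-C_\delta x, \label{low}\\
A(\Theta)-\|\tilde y-\theta\|^2&\le(4+C\delta)L+C_\delta x\qquad\text{if }\theta\in\Theta. \label{up}
\end{align}
\end{lem}

\noindent{\bf Proof.} By (\ref{max}), with probability at least $1-e^{-x}$ we have $|\langle\xi,a-\theta\rangle|\le\Lambda\|a-\theta\|$ on $\Theta$, where $\Lambda^2=C\delta^2(L+x)$. Let
\[
R=\sum_j\bar\pi(j)\|a_j-\theta\|^2,\qquad \bar a=\sum_j\bar\pi(j)a_j .
\]
We have $\tilde y=\theta+\xi+Z/\sqrt\delta$, where $Z$ is standard normal and independent of $\bar a$. Expanding the squares gives
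\[
A(\Theta)-\|\tilde y-\theta\|^2=R-2\langle\xi+Z/\sqrt\delta,\ \bar a-\theta\rangle .
\]
Outside a further event of probability $2e^{-x}$, the last term is in absolute value at most
\begin{equation}
2\big(\Lambda+\sqrt{2x/\delta}\big)\sqrt R\le\delta R+C\delta L+C_\delta x. \label{cross}
\end{equation}
Since $R\ge\dist(\theta,\Theta)^2$, this proves (\ref{low}).

Now let $\theta\in\Theta_j$, and let $P_j$ be the projection on the subspace that contains $\Theta_j$. The point $a_j$ is also nearest in $\Theta_j$ to $P_jy'$. Hence $D:=\|a_j-\theta\|\le2\|P_j(y'-\theta)\|$, and $D^2\le C_\delta x$ with probability at least $1-e^{-x}$. Put
\[
V_t=\sum_i\pi_t(i)\|a_i-\bar a_t\|^2,\qquad U_t=\sum_i\pi_t(i)\|a_i-a_j\|^2=V_t+\|a_j-\bar a_t\|^2 .
\]
Let $G_t$ be the normalizing sum in (\ref{weights}). It\^o's formula gives $dG_t/G_t=\langle\bar a_t,dY_t\rangle-\frac14V_t\,dt$, and so
\[
d\log G_t=\langle\bar a_t,dY_t\rangle-\tfrac12\|\bar a_t\|^2dt-\tfrac14V_t\,dt .
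\]
Subtracting this from the differential of the exponent in (\ref{weights}), we obtain the key identity
\begin{equation}
d\log\pi_t(j)=\langle a_j-\bar a_t,\ dY_t-a_j\,dt\rangle+\tfrac14U_t\,dt . \label{key}
\end{equation}
Here $dY_t-a_j\,dt=(\theta-a_j+\xi)\,dt+dB_t$, and
\[
|\langle a_j-\bar a_t,\theta-a_j\rangle|\le D\sqrt{U_t},\qquad |\langle a_j-\bar a_t,\xi\rangle|\le\Lambda\big(2D+\sqrt{U_t}\big).
\]
Let $U=\int_\delta^{1-\delta}U_t\,dt$. The martingale $\int\langle a_j-\bar a_t,dB_t\rangle$ has quadratic variation at most $U$. By the exponential martingale inequality, its final value is at least $-\delta U/2-x/\delta$ with probability at least $1-e^{-x}$. Since $\pi_\delta(j)\ge e^{-L}$ and $\pi_{1-\delta}(j)\le1$, integration of (\ref{key}) yields
\[
L\ge\frac U4-(D+\Lambda)\sqrt U-2\Lambda D-\frac{\delta U}2-\frac x\delta
\ge\Big(\frac14-\delta\Big)U-C\delta L-C_\delta x .
\]
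Finally $\sqrt R\le D+\sqrt{U/(1-2\delta)}$, so $R\le(4+C\delta)L+C_\delta x$. Together with (\ref{cross}), this proves (\ref{up}). \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Theorem \ref{main}(i).} Write $L=L_k$. By (\ref{cond}), $L\rightarrow\infty$ and $k=o(L)$. Take $x=k+1+\sqrt L$, so that $x=o(L)$ and $(k+1)e^{-x}\rightarrow0$. Every $\Sk_j$ with $j\le k$ has type $(L,k)$. With $W=\|y^\circ-\theta\|^2$,
\[
T_j=W+\{A(\Sk_j)-\|\tilde y-\theta\|^2\}+2\langle y^\circ-\tilde y,\ \theta-a_{(j)}\rangle .
\]

We bound the last term under (\ref{path}). Apply (\ref{max}) to $y'-\theta$, and call the resulting factor $\Lambda'$; it satisfies $\Lambda'^2\le C(L+x)/\delta$. Let $D_0=\|a_{(j)}-\theta\|$ and $D_1=\dist(\theta,\Sk_j)$. The definition of $a_{(j)}$ gives $D_0^2-2\Lambda'D_0\le D_1^2+2\Lambda'D_1$, so $D_0\le D_1+2\Lambda'$. The vector $y^\circ-\tilde y$ is independent of $a_{(j)}$ and is centred normal with covariance at most $I/\delta$. Thus, with probability at least $1-3e^{-x}$, the last term is in absolute value at most
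\[
2\sqrt{2x/\delta}\,D_0\le\delta D_1^2+\delta L+C_\delta x .
\]
Combine this with Lemma \ref{score}. With probability tending to one uniformly in $X$, $\beta$ and $\sigma$, we have for all $j\le k$
\begin{align}
T_j&\ge W+(1-2\delta)\Delta_k-C\delta L, \label{Tlow}\\
T_j&\le W+(4+C\delta)L\qquad\text{if }\|\beta\|_0\le j. \label{Tup}
\end{align}

Since $y^\circ-\theta=(\hat y-X\beta)/\sigma_0-B^0_\delta/(1-\delta)$, we have
\[
W=\Big\{(1+\nu^{-1/4})\frac{\sigma^2}{\hat\sigma^2}+\frac\delta{1-\delta}\Big\}\chi^2_r ,
\]
with $\chi^2_r$ independent of $\hat\sigma$. The law of $W$ is free of $X$, $\beta$ and $\sigma$. By the central limit theorem, $(W-w_0)/\omega_\delta$ is asymptotically standard normal for suitable constants $w_0$, where
\[
\omega_\delta^2=\frac{2r}{(1-\delta)^2}+\frac{2r^2}\nu\le\frac{\omega^2}{(1-\delta)^2}.
\]
By (\ref{Tup}), $\kappa_j\le w_0+\omega_\delta\{z_{1-\alpha}+o(1)\}+(4+C\delta)L$ uniformly in $j\le k$ and $X$.

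Suppose $\Delta_k\ge(1+\epsilon)(4L+\tau)$. If $\delta$ is small enough in terms of $\epsilon$, then (\ref{Tlow}) shows that all sizes $j\le k$ are rejected with probability at least
\[
\Phi\{(1+\epsilon/2)(z_{1-\alpha}+z_{1-\gamma})-z_{1-\alpha}\}-o(1),
\]
where $\Phi$ is the standard normal distribution function. This exceeds $1-\gamma$ for large $n$. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Theorem \ref{sparse}(i).} Work on $\cal E$. For a pair $j<s$, apply Lemma \ref{score} to $\Sk_j$ and $\Theta_{j,s}$ with $x=s+x_0$, where $x_0\ge1$. Put $K=C\delta(L_j+L_s)+C_\delta x$. With probability at least $1-10e^{-s-x_0}$,
\[
A(\Sk_j)-A(\Theta_{j,s})\
\begin{cases}
\ \le4L_j-(1-\delta)t_{j,s}+K&\text{if }\theta\in\Sk_j,\\
\ \ge(1-\delta)t_{j,s}-4L_s-K&\text{if }\theta\in\Theta_{j,s}.
\end{cases}
\]
Choose $x_0$ so that $10e^{-x_0}\le\min(\alpha,\gamma)/2$. Then choose $\delta$ small and $C_0$ large, so that $(1-\delta)t_{j,s}>2(L_j+L_s)+K$ for all $j<s$, and so that $P({\cal E})\ge1-\min(\alpha,\gamma)/2$ when $\nu\ge C_0$. Inequality (\ref{pair}) for the pair $(j,s)$ then fails in the first case and holds in the second.

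For the level, take $j=\|\beta\|_0$ and sum the error probabilities over $s>j$. For the power, suppose $\|\beta\|_0\le s$ and $\Delta_k\ge t_{k,s}$. Then $\theta\in\Theta_{j,s}$ for every $j\le k$, because $\Delta_j\ge\Delta_k$ and $t_{j,s}\le t_{k,s}$. Sum the error probabilities over these values of $j$, of which there are at most $s$. \hfill$\Box$

\vspace{0.2in}

We turn to the lower bounds. It is enough to construct a matrix of rank at most $r$ with at most $p$ columns. After a rotation and padding with zeros it is an $n\times p$ matrix $X_0$. Choose $X_1$ of rank $r-\operatorname{rank}X_0$ whose column and row spaces are orthogonal to those of $X_0$. For $t>0$ the matrix $X_0+tX_1$ has rank $r$, and the perturbation does not decrease any $\Delta_k$. For a fixed prior on $\beta$, its effect on the law of $y$ vanishes in total variation as $t\rightarrow0$. We make this completion without further mention.

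The next lemma is a form of the soft covering lemma (Han and Verd\'u, 1993).

\begin{lem}\label{cover}
Fix $\delta\in(0,1/10]$ and an integer $Q\ge1$. Let $m$ be large enough, $d\ge12\delta^{-2}\log m$ and $h=2(1-\delta)d^{-1}\log m$. There are vectors $v_{q,j}\in\mathbb R^d$, for $q\in\mathbb Z_Q$ and $1\le j\le m$, with squared norms at least $2(1-2\delta)\log m$ and pairwise squared distances at least $4(1-2\delta)\log m$, such that each mixture $P_q=m^{-1}\sum_jN(v_{q,j},I)$ is within $m^{-\delta^2/40}$ of $N(0,(1+h)I)$ in total variation.
\end{lem}

\noindent{\bf Proof.} Draw the vectors independently from $N(0,hI)$. Since $P\{\chi^2_d\le(1-\delta)d\}\le e^{-d\delta^2/4}\le m^{-3}$, the bounds on norms and distances hold with probability tending to one.

Let $\ell(v,u)$ be the logarithm of the density ratio of $N(v,I)$ to $N(0,(1+h)I)$ at $u$. For $v\sim N(0,hI)$ and an independent standard normal $z$,
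\[
\ell(v,v+z)=\frac d2\log(1+h)+\frac{\|v+z\|^2}{2(1+h)}-\frac{\|z\|^2}2 .
\]
The first term is at most $(1-\delta)\log m$. The remainder has moment generating function $\{1-t^2h/(1+h)\}^{-d/2}\le m^{2t^2}$ for $t^2\le1/2$. With $\ell_0=(1-\delta/2)\log m$ and $t=\delta/8$, this gives $P\{\ell(v,v+z)>\ell_0\}\le m^{-\delta^2/32}$.

Split the density ratio $m^{-1}\sum_je^{\ell(v_{q,j},u)}$ according to whether $\ell>\ell_0$. Bound the first part by its mean and the second by its variance. The expected total variation distance is then at most $m^{-\delta^2/32}+(e^{\ell_0}/m)^{1/2}$. Markov's inequality completes the proof. \hfill$\Box$

\vspace{0.2in}

When $k$ is large, $k$ independent copies of these mixtures can be told apart. We prevent this by tying their labels $q$ together along a graph. The argument draws on coset coding (Ozarow and Wyner, 1984) and on information percolation (Abbe and Boix-Adser\`a, 2020). Enforcing combinatorial constraints through a sparse linear system is familiar from hardness proofs such as that of Natarajan (1995).

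\begin{lem}\label{design}
Fix $\delta\in(0,1/10]$ and let $m$ be large enough in terms of $\delta$. For every $k\ge1$ and $H_0>0$ there are a matrix $X$, with at most $C_\delta k\log m$ rows and $C_\delta km$ columns, and finitely supported priors $\Pi_0$ and $\Pi_1$ on $\beta$, such that the following hold with $\sigma=1$.

\noindent (a) Under $\Pi_0$ we have $\|\beta\|_0=k$.

\noindent (b) Under $\Pi_1$ we have $\|\beta\|_0=k+1$, $\Delta_k\ge4(1-4\delta)k\log m$ and $\Delta_{k-1}\ge H_0$.

\noindent (c) The two marginal laws of $y$ are within $C_\delta m^{-\delta^2/40}$ in total variation.
\end{lem}

\noindent{\bf Proof.} Fix an integer $Q$ with $Q^{\delta/2}>2$, and take the vectors of Lemma \ref{cover} with $d=\lceil12\delta^{-2}\log m\rceil$. Let $b=\lfloor\delta k/3\rfloor$ and $l=k-b$, so that $b\le\delta l/2$. Take a directed multigraph, to be chosen below, with vertices $0,\dots,b$ and edges $1,\dots,l$. For $u=(u_1,\dots,u_b)$ put $u_0=0$, and let $g_i(u)$ be the value of $u$ at the head of edge $i$ minus its value at the tail.

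At most $Q^b2^lQ^{(1-\delta)l}<Q^l$ vectors in $\mathbb Z_Q^l$ agree with some $g(u)$ modulo $Q$ in $\delta l$ or more places. Hence there is a $c\in\{0,\dots,Q-1\}^l$ such that
\begin{equation}
\#\{i:c_i\not\equiv g_i(u)\bmod Q\}\ge(1-\delta)l\quad\text{for all }u\in\mathbb Z^b. \label{far}
\end{equation}

\emph{The design.} The columns form $k$ groups, one for each non-zero vertex and one for each edge, and there is one extra column. Each group has an \emph{anchor row}, in which its own columns equal a large number $H$ and all other columns vanish. Each edge also has a \emph{check row} and a block of $d$ \emph{signal rows}. The remaining non-zero entries are as follows.
\begin{itemize}
\item A vertex group has one column for each value $w\in\{0,\dots,Q-1\}$. This column has entry $-Hw$ in the check rows of edges entering the vertex and $Hw$ in those of edges leaving it. For a loop the two entries cancel.
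\item The group of edge $i$ has one column for each pair of integers $(q,j)$ with $-Q<q<2Q$ and $1\le j\le m$. This column has entry $Hq$ in check row $i$ and the vector $v_{q\bmod Q,\,j}$ in signal block $i$.
\item The extra column has entry $-Hc_i$ in check row $i$, for each $i$.
\end{itemize}

\emph{The priors.} Draw $u_1,\dots,u_b\in\{0,\dots,Q-1\}$ and $j_1,\dots,j_l\in\{1,\dots,m\}$ independently and uniformly. Under $\Pi_0$, give coefficient one to the vertex columns indexed by $u$ and to the edge columns $(g_i(u),j_i)$. Under $\Pi_1$, give coefficient one to the same vertex columns, to the edge columns $(g_i(u)+c_i,j_i)$ and to the extra column. All other coefficients are zero. Under both priors, $X\beta$ equals $H$ in every anchor row and zero in every check row.

\emph{The distance.} Let $\beta$ be in the support of $\Pi_1$. A model that misses a group is at distance at least $H$ from $X\beta$. In particular $\Delta_{k-1}\ge H^2$. Now fix $k$ and $m$, let $H\rightarrow\infty$, and consider a point of $\Sk_k$ within squared distance $4k\log m$ of $X\beta$. It uses exactly one column from each group, and the anchor rows force its coefficients to be $1+O(1/H)$.

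Let $u'$ be its vertex values and $q_i'$ its edge labels. The check rows give $q_i'-g_i(u')=O(1/H)$. These are integers, so $q'=g(u')$ for large $H$. By (\ref{far}) applied to $u'-u$, the labels $q_i'$ and $g_i(u)+c_i$ differ modulo $Q$ on at least $(1-\delta)l$ edges. The signal rows therefore contribute at least $4(1-2\delta)(1-\delta)l\log m-O(1/H)$ to the squared distance. Since $l\ge(1-\delta/3)k$, this proves (b) for large $H$.

\emph{The total variation.} Only the signal rows have different laws under the two priors. Given $u$, the signal blocks are independent, and block $i$ has law $P_q$, where $q$ is its label modulo $Q$. Let $1-\zeta$ be the integral of the minimum of the densities of the $P_q$. By Lemma \ref{cover}, $\zeta\le Qm^{-\delta^2/40}$. We can write $P_q=(1-\zeta)P_*+\zeta P'_q$ for probability measures $P_*$ and $P_q'$, where $P_*$ does not depend on $q$.

Thus the blocks can be generated by declaring each edge \emph{open} independently with probability $\zeta$, and using the labels of the open edges only. Suppose the open edges contain no undirected cycle, where loops and pairs of parallel edges count as cycles. Then the differences $g_i(u)$ on these edges are independent and uniform modulo $Q$, and adding $c$ does not change their law. The total variation distance is therefore at most the probability of an open cycle.

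Choose all endpoints of the edges independently and uniformly. The expected number of open cycles of length $a$ is at most
\[
l^a(b+1)^a\Big\{\frac{2\zeta}{(b+1)^2}\Big\}^a\le(6\zeta/\delta)^a .
\]
Sum over $a\ge1$. For large $m$, some multigraph has an open cycle with probability at most $12\zeta/\delta$. This proves (c). \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Theorem \ref{main}(ii).} The upper bound follows from (i). For the lower bound, fix $\delta$ and apply Lemma \ref{design} with $m=\lfloor p/\{k\log(p/k)\}\rfloor$ and $H_0=4L_k+\tau$. Then $k\log m\sim L_k$, and the matrix has $n'=o(r)$ rows and $p'=o(p)$ columns. Append an identity block of size $r'=\min(n-n',p-p')\sim r$ in new rows and columns. The remaining $\nu'=n-n'-r'$ rows are zero.

Under the alternative, let $\sigma=1$ and use $\Pi_1$ on the first block. Give the identity block independent $N(0,h)$ coefficients, where $h=(1-\delta)\tau/r'$. Their sum of squares is $\{1-\delta+o_p(1)\}\tau$. A $k$-variable model that uses the identity block has at most $k-1$ columns in the first block. Hence Lemma \ref{design}(b) gives $\Delta_k\ge(1-5\delta)(4L_k+\tau)$ with prior probability tending to one.

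Under the null hypothesis, use $\Pi_0$ on the first block and zero coefficients elsewhere, and let $\sigma^2=1+h_0$. Here $h_0=0$ if $\sigma$ is known, and $h_0=hr'/(r'+\nu')$ if it is not. In the second case $\nu'\sim\nu$ by (\ref{cond}).

We have $h=O(r^{-1/2})$ and $n'=o(r)$. The change of variance thus alters the law of the first $n'$ observations by $O(h\sqrt{n'})=o(1)$ in total variation. By Lemma \ref{design}(c), their laws under the two hypotheses differ by $o(1)$. The other observations are independent of these and of each other, and are centred normal. Their log-likelihood ratio is asymptotically $N(\mp v/2,v)$ under the two hypotheses, where
\[
v=\lim\tfrac12\{r'(h-h_0)^2+\nu'h_0^2\}=(1-\delta)^2(z_{1-\alpha}+z_{1-\gamma})^2 .
\]

For a level $\alpha$ criterion, the event $\{|\hat M|>k\}$ has null probability at most $\alpha$. By the Neyman--Pearson lemma, its probability under the alternative is at most $\Phi(\sqrt v-z_{1-\alpha})+o(1)$, and the limit is less than $1-\gamma$. So $\rho_k(\hat M,X)\ge(1-5\delta)(4L_k+\tau)$ for large $n$ and all such criteria. Let $\delta\rightarrow0$. \hfill$\Box$

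\vspace{0.2in}

\noindent{\bf Proof of Theorem \ref{sparse}(ii).} In the first case $L_k+L_s\sim2L_k$. The claim follows from Lemma \ref{design} with small $\delta$ and the same $m$ as in the preceding proof.

In the second case, let $m=\lfloor p/(k+s)\rfloor$, so that $(k+s)\log m\sim L_k+L_s$. Take vectors $v_1,\dots,v_m$ from Lemma \ref{cover} with $Q=1$. Choose $d$ so large that $N(0,(1+h)I_d)$ is within $1/m$ of $N(0,I_d)$ in total variation; this is possible because $h\sqrt d\rightarrow0$ as $d\rightarrow\infty$. Let $f_1,\dots,f_{k+s}$ be vectors whose only linear relation, up to a multiple, is
\[
f_1+\dots+f_k=f_{k+1}+\dots+f_{k+s}=:f .
\]
For $i\le k+s$ and $j\le m$, let column $(i,j)$ consist of $Hf_i$ followed by $v_j$ in the $i$th of $k+s$ blocks of $d$ rows. The rank is at most $p=r$.

The null prior gives coefficient one to one uniformly chosen column in each of the first $k$ groups. The alternative prior does the same in each of the last $s$ groups. Both laws of $y$ are within $2sm^{-\delta^2/40}=o(1)$ of $N((Hf,0),I)$.

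The only representation of $f$ by at most $k$ of the $f_i$ is $f_1+\dots+f_k$. As $H\rightarrow\infty$, a point of $\Sk_k$ at bounded distance from an alternative mean must therefore use one column from each of the first $k$ groups, with coefficients tending to one. All $k+s$ blocks then contribute to the distance, and $\Delta_k\ge2(1-3\delta)(k+s)\log m$ for large $H$. Take $\delta$ small. \hfill$\Box$

\vspace{0.2in}

\noindent{\bf Proof of Theorem \ref{cmcthm}.} Take $\sigma=1$, and put $L=L_k$, $z=\hat y-X\beta$ and $\kappa=rF_{1-\alpha,r,\nu}$. The \cmc\ selects more than $k$ variables exactly when
\begin{equation}
\min_{a\in\Sk_k}\{\|a-X\beta\|^2-2\langle z,a-X\beta\rangle\}>\hat\sigma^2\kappa-\|z\|^2 . \label{rej}
\end{equation}
The right-hand side has a law free of $X$ and $\beta$. After division by $\omega$, it converges in distribution to $N(z_{1-\alpha},1)$. Let $D_*=\sqrt{2L}+\sqrt{2L+\tau}$, which solves $D_*^2-2D_*\sqrt{2L}=\tau$, and fix $\epsilon\in(0,1)$.

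Suppose $\Delta_k\ge(1+\epsilon)^2D_*^2$. By (\ref{max}), with probability tending to one uniformly in $X$ and $\beta$, we have $|\langle z,a-X\beta\rangle|\le(1+\epsilon)\sqrt{2L}\,\|a-X\beta\|$ on $\Sk_k$. The left-hand side of (\ref{rej}) is then at least $(1+\epsilon)^2\tau$. The power therefore exceeds $1-\gamma$ for large $n$.

For the converse, let $m=\lfloor p/(2k)\rfloor$ and $D=(1-\epsilon)D_*$. By a random choice of signs, there are unit vectors $u_1,\dots,u_m$ in dimension $d=O(\epsilon^{-2}\log m)$ with pairwise inner products at most $\epsilon/2$. Form $k$ groups of columns, each with an anchor row as in Lemma \ref{design} and its own block of $d$ signal rows. In that block, the $2m$ columns of the group equal $\pm Du_j/\sqrt k$.

Averaging two opposite columns in each group gives a mean $X\beta$ that equals $H$ in the anchor rows and zero elsewhere. For this mean, $\Delta_k\rightarrow D^2$ as $H\rightarrow\infty$. Let $\varepsilon^{(i)}$ be the error vector in block $i$. Taking the best column of each group with coefficient one shows that the left-hand side of (\ref{rej}) is at most
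\[
D^2-\frac{2D}{\sqrt k}\sum_{i=1}^k\max_j\langle u_j,\varepsilon^{(i)}\rangle+o_p(1),
\]
where the last term allows for the completion of the rank. The maxima are independent and have variance at most one. By the Sudakov--Fernique inequality, their mean is at least $\{\sqrt{1-\epsilon/2}-o(1)\}\sqrt{2\log m}$. Since $k\log m\sim L$, the display is at most $D^2-2(1-\epsilon)D\sqrt{2L}=(1-\epsilon)^2\tau$ with probability tending to one. The power at this mean is therefore below $1-\gamma$ for large $n$. Let $\epsilon\rightarrow0$. \hfill$\Box$

\vspace{0.2in}

We close with a remark on the condition $L_k=o(r)$. Suppose that it is replaced in (\ref{cond}) by $r\rightarrow\infty$ and $k\le r/2$. Then the quantities in Theorems \ref{main}(ii) and \ref{cmcthm} are both of exact order
\[
\min(L_k,r)+\sqrt r .
\]
For the upper bound, use (\ref{rej}), whose right-hand side is $O_p(\sqrt r)$. By (\ref{max}) and the Cauchy--Schwarz inequality, $|\langle z,a-X\beta\rangle|/\|a-X\beta\|$ is $O_p(\min(L_k,r)^{1/2})$ uniformly on $\Sk_k$.

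For the lower bound, Theorem \ref{main} covers the case $L_k\le\sqrt r$. Otherwise apply Lemma \ref{design} with $\delta=1/10$, with $k'=\min(k,\lfloor c_1r\rfloor)$ in place of $k$, and with
\[
m=\big\lfloor\min\{p/(C_1k'),\ e^{r/(C_1k')}\}\big\rfloor .
\]
For a large constant $C_1$, the matrix has at most $r/2$ rows and $p/2$ columns. For a small constant $c_1$, the integer $m$ is so large that the distance in Lemma \ref{design}(c) is less than $1-\alpha-\gamma$. Append $k-k'$ orthogonal columns in new rows, with the same very large coefficients under both priors. Every level $\alpha$ criterion then has $\rho_k\ge k'\log m$, which is of order $\min(L_k,r)$.

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.

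Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. \emph{Ann. Statist.} 37.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47. arXiv:1703.00167.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. \emph{Bernoulli} 27. arXiv:1901.08802.

Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Statist.} 9. arXiv:1311.6765.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39.

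Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24.

Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. \emph{Ann. Statist.} 41.

Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. \emph{AT\&T Bell Lab. Tech. J.} 63.

Tsao, M. (2019). A constrained minimum criterion for model selection. arXiv:1911.03873.

Tsao, M. (2021). Regression model selection via log-likelihood ratio and constrained minimum criterion. arXiv:2107.08529.

Tsao, M. (2024). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Statist.} 6. arXiv:1008.0526.

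Zheng, C., Ferrari, D. and Yang, Y. (2019). Model selection confidence sets by likelihood ratio testing. \emph{Statist. Sinica} 29. arXiv:1709.04342.

}

\end{document}
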